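\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,dsfont}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\1}{\mathds{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\risk}{\mathcal{R}_{n,m}}

\title{\textbf{Faster rates for extreme value index estimators\\ using spectral singularities in a semi-supervised setting}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\rule{\linewidth}{0.4pt}
In the semi-supervised setting, $n$ paired observations of a target and a source come with $m$ further observations of the source alone. Existing estimators of the target's Extreme Value Index (EVI) use these data to reduce the asymptotic variance. We show that the same data can improve the rate of convergence, and that the improvement is governed by the roughness of the spectral measure. Under standard second-order conditions with exponent $\rho$, the best rate without a source is $n^{-\rho/(1+2\rho)}$. If the unknown spectral measure has an interior atom, the minimax rate is $n^{-\rho}+(n+m)^{-\rho/(1+2\rho)}$, and it is attained even under weak tail dependence. For poles, jumps and edges of any order $\alpha\in(0,2)$, the minimax rate is determined up to logarithmic factors. A single confidence set, valid for every spectral measure, attains all these rates up to such factors without knowing $\alpha$. Finally, when $m/n\to\infty$ and the copula approaches its limit faster than the target margin does, the classical rate can be improved if and only if the spectral measure has infinite Fisher information.

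\noindent\rule{\linewidth}{0.4pt}

\section{Introduction}

The Extreme Value Index (EVI) $\gamma$ of a heavy-tailed variable is usually estimated from the $k$ largest of $n$ observations. The random error is of order $k^{-1/2}$ and the bias is of order $(k/n)^\rho$, where $\rho>0$ is the absolute value of the second-order parameter. The best compromise gives
\[
r_n=n^{-\rho/(1+2\rho)},
\]
and no estimator does uniformly better (Hall and Welsh, 1984; Drees, 1998). For $\rho=1$, halving the error takes eight times more data.

When the target $Y^T$ is expensive to observe, a related source $Y^S$ is often cheap. The main example is a low-fidelity version of a simulation code. The data then consist of i.i.d.\ pairs $(Y^T_i,Y^S_i)_{i=1\dots n}$ and of independent source observations $(Y^S_i)_{i=n+1\dots N}$, where $N=n+m$. The pairs are given. They cannot be selected from the source values, as they are in Kim, O'Connor, Pipiras and Sapsis (2024).

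Several estimators exploit this setting. Ahmed and Einmahl (2019) correct the Hill estimator by a difference of two source estimates. With equal tail fractions, the relative variance reduction is $\lambda^2m/N$, where $\lambda$ is the tail dependence coefficient. Ahmed, Einmahl and Zhou (2025) treat maximum likelihood and extreme quantiles, and Kim, Brown and Pipiras (2024) treat parametric families. Bocquet-Nouaille, Morio and Bobbia (2025), whose work is the starting point of this paper, apply control variates to the numerator and the denominator of the Hill estimator. They also relate the gain to $\lambda^2$. All these results concern the constant in the asymptotic variance. They leave open whether a large source sample can change the order of magnitude of the number of target observations needed.

This paper shows that it can, and determines by how much. The deciding object is the spectral measure, that is, the limit law of the log-ratio of the source and target exceedance probabilities.
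\begin{itemize}
\item If it has an interior atom, the minimax rate is $n^{-\rho}+r_N$ (Theorem \ref{th:atom}). Hence $n\asymp N^{1/(1+2\rho)}$ pairs give the same rate as observing all $N$ targets. This covers max-linear factor models and sources whose relative error vanishes in the tail.
\item If it has a singularity of order $\alpha\in(0,2)$, the rate is given by an explicit formula, up to logarithmic factors (Theorems \ref{th:upper} and \ref{th:lower}). In the simplest regime it is $n^{-\rho/(1+\alpha\rho)}$.
\item If it has finite Fisher information, no amount of source data improves on $r_n$. The converse holds under mild conditions (Theorem \ref{th:fisher}).
\end{itemize}
The strength of the tail dependence plays no part in these exponents. To our knowledge, no rate faster than $r_n$ has been published for this setting.

Several ideas are borrowed from other areas. Singular densities are known to give fast rates in location models (Ibragimov and Has'minskii, 1981) and in regression (Jirak, Meister and Rei{\ss}, 2014). Estimation by aligning two samples goes back to Hodges and Lehmann (1963). Kao, Xu and Zhang (2024) and Compton and Valiant (2025) adapt to an unknown irregular location family, the latter by comparing interval counts, in the same spirit as below. Chen, Fan and Tsyrennikov (2006) show that a restriction on the copula helps in estimating a margin. Here the location structure holds only in the limit, and neither the source margin nor the noise law is known. The approximation error can moreover blur the singularity, which creates additional regimes.

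Section \ref{sec:EVT} sets out the model, and Section \ref{sec:method} describes the method. The results are stated in Section \ref{sec:results} and illustrated in Section \ref{sec:ex}. The longer proofs are in the appendices.

\section{Extreme Value Theory framework}\label{sec:EVT}

\subsection{Tail copula and spectral measure}

The margins $F_T$ and $F_S$ are continuous. Let $U=1-F_T(Y^T)$ and $V=1-F_S(Y^S)$. The tail copula is $R(x,y)=\lim_{p\to0}p^{-1}\Pb(U\le px,V\le py)$, and $\lambda=R(1,1)$. The spectral representation (de Haan and Ferreira, 2006, Chapter 6) can be written
\begin{align}
R(x,y)=\E\min(x,ye^{-W})=\int_0^x\Pb(ue^W\le y)\,du, \label{eq:R}
\end{align}
where $W$ takes values in $(-\infty,+\infty]$ and $\E e^{-W}\le1$. The law $G$ of $W$ is the limit law of $\ln(V/U)$ given that the target is extreme. It is the usual angular measure up to a smooth change of coordinate and of weight, and is called the spectral measure here. Its mass at $+\infty$ corresponds to the target extremes that the source misses.

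\subsection{Second-order conditions and minimax risk}

Fix $A>0$, $u_0\in(0,1/4]$, exponents $0<\rho\le\beta<\infty$, and $\Gamma=[\gamma_-,\gamma_+]$ with $0<\gamma_-<\gamma_+$.

\begin{definition}[Second-order model]
A joint law belongs to $\cP(G)$ if, for some $\gamma\in\Gamma$ and $\mu\in\mathbb R$,
\begin{align}
|\ln Y^T-\mu+\gamma\ln U|&\le AU^\rho &&\text{a.s.\ on }\{U\le u_0\}, \label{eq:H}\\
|\Pb(U\le u,V\le v)-R(u,v)|&\le A\max(u,v)^{1+\beta} &&\text{for }u,v\le u_0, \label{eq:D}
\end{align}
with $R$ given by \eqref{eq:R}. For a set $\cG$ of spectral measures, $\cP(\cG)=\bigcup_{G\in\cG}\cP(G)$.
\end{definition}

Condition \eqref{eq:H} is the quantile form of the condition of Hall and Welsh (1984), and $\gamma$ is the target EVI. Condition \eqref{eq:D} is the usual second-order bound for tail dependence (Drees and Huang, 1998; Einmahl, Krajina and Segers, 2012). A single exponent for the joint tail corresponds to $\beta=\rho$. No density is assumed, and $F_S$ need not belong to a domain of attraction.

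\begin{definition}[Minimax risk]
$\risk(\cP)$ is the infimum of the $\delta>0$ for which some estimator satisfies $\Pb(|\widehat\gamma-\gamma|>\delta)\le1/4$ under every law in $\cP$.
\end{definition}

\subsection{Regular and rough spectral measures}

If the restriction of $G$ to $\mathbb R$ has an absolutely continuous density $f$, its Fisher information is $I(G)=\int_{\{f>0\}} f'^2/f$. Otherwise $I(G)=\infty$. To measure roughness at scale $\ell$, define
\[
\tau_{w,\ell}(x)=(\ell-|x-w|)_+,\qquad \Psi_\ell(w)=\int\tau_{w,\ell}\,dG .
\]

\begin{definition}[Rough spectral measure]\label{def:rough}
Let $\alpha\in[0,2)$ and $K\ge1$. Then $G\in\cG(\alpha,K)$ if, for every $\ell\le1/K$, there are an interval $J\subset[-K,K]$ of length at most $K\ell$ and two points $s,t$ whose $4\ell$-neighbourhoods lie in $J$, such that
\[
G(J)\ge\ell^\alpha/K,\qquad \Psi_\ell(s)-\Psi_\ell(t)\ge\ell\,G(J)/K .
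\]
\end{definition}

In words, some short interval carries mass of order at least $\ell^\alpha$, and this mass is unevenly spread. Taking $J$ centred at $w_0\in\mathbb R$ shows that the definition holds, for $K$ large, in each of the following cases.
\begin{itemize}
\item $G$ has an atom at $w_0$, and $\alpha=0$.
\item $G$ has a density $(c_\pm+o(1))|w-w_0|^{\alpha-1}$ as $w\to w_0^\pm$, where $c_++c_->0$, and $c_+\neq c_-$ if $\alpha=1$.
\item $G$ has no mass just to the right of $w_0$, and $G([w_0-\ell,w_0])\asymp\ell^\alpha$.
\end{itemize}

\section{The alignment method}\label{sec:method}

For an extreme target, $\ln V+\gamma^{-1}\ln Y^T$ is approximately a constant plus $W$, whatever the size of the target. The large source sample gives $V$ almost exactly. A singularity of $G$ therefore appears as a sharp line in the plot of $\ln V$ against $\ln Y^T$, and the slope of this line is $-1/\gamma$.

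Ranks are counted from the largest observation. Let $\widehat V_i$ be the rank of $Y^S_i$ among all $N$ sources, divided by $N$. Let $Y_{(k)}$ be the $k$-th largest target and write $p=k/n$. For $j=1,2$, the block $B_j$ consists of the $k-1$ pairs whose target rank lies strictly between $jk$ and $(j+1)k$. For a candidate $g\in\Gamma$, define the residuals and their block averages
\[
e_i(g)=\ln\frac{\widehat V_i}{p}+\frac1g\ln\frac{Y^T_i}{Y_{(k)}},\qquad
M_j(w,\ell)=\frac1{k-1}\sum_{i\in B_j}\tau_{w,\ell}(e_i(g)).
\]
The logarithms are well defined on the events used in the proofs, and any convention may be adopted elsewhere. If $G$ has an atom, it is enough to look for the thin strip that contains the most points, as in the Hough transform (Duda and Hart, 1972).

\begin{definition}[Concentration estimator]
Given constants $k_0$ and $D$, let $k=\max(k_0,\lceil nN^{-1/(1+2\rho)}\rceil)$. Then $\widehat\gamma_C$ is the first coordinate of a pair $(g,w)\in\Gamma\times[-K-1,K+1]$ that maximizes the number of $i\in B_1$ with $|e_i(g)-w|\le Dp^\rho$.
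\end{definition}

In general, a candidate is retained if the residuals of the two blocks look alike at every location and scale. Let $L=\ln N$.

\begin{definition}[Alignment confidence set]
Given a constant $D$, let $\varepsilon_k=D\big(p^\rho+\sqrt{L/(Np)}\big)$. The set $\widehat S$ consists of the $g\in\Gamma$ such that, for every integer $k\in[DL,n/D]$,
\begin{align}
\left|g-\frac{\ln(Y_{(k)}/Y_{(2k)})}{\ln2}\right|&\le D\big(p^\rho+\sqrt{L/k}\big), \label{eq:test0}\\
\sqrt{M_j(w,\ell-\varepsilon_k)}&\le\sqrt{M_{3-j}(w,\ell+\varepsilon_k)+Dp^\beta}+\sqrt{DL\ell/k}, \label{eq:test}
\end{align}
the second condition being required for $j=1,2$, all $|w|\le K+1$ and all $\ell\in[2\varepsilon_k,1]$.
\end{definition}

Neither $G$ nor $\alpha$ enters this definition.

\section{Rate-optimal Extreme Value Index estimators}\label{sec:results}

Below, $c$ and $C$ are positive constants. They may depend on the fixed parameters of the model and of the method, but not on $n$, $m$ or the law within the class. Inequalities are stated for $n$ large enough.

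\subsection{Spectral measures with an atom}

\begin{theorem}\label{th:atom}
For $K\ge1$, let $\mathcal A(K)$ be the set of spectral measures with an atom of mass at least $1/K$ in $[-K,K]$. For every $m\ge0$,
\[
c\,(n^{-\rho}+r_N)\le\risk\big(\cP(\mathcal A(K))\big)\le C\,(n^{-\rho}+r_N).
\]
The upper bound is attained by $\widehat\gamma_C$ when the constants $k_0$ and $D$ are large enough.
\end{theorem}

The proof is in Appendix \ref{app:atom}. Apart from its atom, whose position is unknown, $G$ is arbitrary. When $N\ge n^{1+2\rho}$, the estimator uses a bounded number of extreme targets and converges at rate $n^{-\rho}$.

\subsection{Rough spectral measures}

In this subsection $N\le n^Q$ for some fixed $Q$. Define
\begin{align}
\Delta_\alpha(n,N)=\inf\left\{p^\rho+\frac{p^\beta}{\ell^\alpha}+\frac1{\sqrt{Np}}+\frac{\ell}{\sqrt{np\ell^\alpha}}\;:\;p,\ell\in(0,1],\ np\ell^\alpha\ge1\right\}. \label{eq:Delta}
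\end{align}
The first three terms are the marginal bias, the blurring allowed by \eqref{eq:D}, and the error in the source ranks. The last is the error in locating a feature of width $\ell$ from the $np\ell^\alpha$ points that fall in it. The choice $\ell=1$ gives $\Delta_\alpha(n,N)\le4r_n$.

\begin{theorem}\label{th:upper}
Let $D$ be a large enough constant. For every spectral measure $G$ and every law in $\cP(G)$, the following hold together with probability at least $1-1/N$:
\begin{enumerate}
\item $\gamma\in\widehat S$ and $\operatorname{diam}\widehat S\le C(L/n)^{\rho/(1+2\rho)}$;
\item if $G\in\cG(\alpha,K)$, then $\operatorname{diam}\widehat S\le C\Delta_\alpha(n/L,N/L)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:lower}
For $\alpha\in(0,2)$ and $K$ large enough, there is a fixed $G\in\cG(\alpha,K)$ such that
\[
\risk(\cP(G))\ge cL^{-1-1/\alpha}\Delta_\alpha(n,N).
\]
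\end{theorem}

The proofs are in Appendices \ref{app:upper} and \ref{app:lower}. Replacing $p$ by $Lp$ in \eqref{eq:Delta} gives $\Delta_\alpha(n/L,N/L)\le L^\beta\Delta_\alpha(n,N)$. Thus $\Delta_\alpha(n,N)$ is the minimax rate over $\cP(\cG(\alpha,K))$ up to logarithmic factors, and any point of $\widehat S$ attains it. The lower bound holds even if $G$ is known.

\begin{corollary}\label{cor:exp}
Let $\alpha\in(0,2)$, $K$ be large and $N\ge n^{1+2\rho}$. Up to logarithmic factors, the minimax rate over $\cP(\cG(\alpha,K))$ is $n^{-1/s}$, where
\[
s=\begin{cases}
\alpha+1/\rho &\text{if }\beta\ge(1+\alpha)\rho,\\
\alpha+(1+\alpha)/\beta &\text{if }\beta<(1+\alpha)\rho\text{ and }\alpha<2\beta/(1+\beta),\\
2+1/\rho-(2-\alpha)(\beta-\rho)/(\alpha\rho) &\text{otherwise.}
\end{cases}
\]
For $\beta>\rho$, the gain over $r_n$ is always polynomial. For $\beta=\rho$, it is polynomial if and only if $\alpha<2\rho/(1+\rho)$.
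\end{corollary}

Indeed, $p\ge1/n$ in \eqref{eq:Delta}, so the third term is at most the first. To reach accuracy $\delta$, a width $\ell<\delta$ can be replaced by $\delta$, so one may take $\ell=\delta^t$ with $t\in[0,1]$. The requirements are then $p\lesssim\min(\delta^{1/\rho},\delta^{(1+\alpha t)/\beta})$ and $np\gtrsim\delta^{(2-\alpha)t-2}$. Hence $s$ is the minimum over $[0,1]$ of the piecewise linear function $2-(2-\alpha)t+\max\{1/\rho,(1+\alpha t)/\beta\}$.

\begin{corollary}\label{cor:adapt}
Suppose that $\beta/\rho$ is fixed and that $\rho$ is only known to lie in $[\rho_-,\rho_+]\subset(0,\infty)$. There is one estimator whose error obeys both diameter bounds of Theorem \ref{th:upper}, with the same probability, for all such $\rho$.
\end{corollary}

To see this, compute $\widehat S(\rho')$ for $\rho'$ on the grid of step $1/L$ that starts at $\rho_-$. One value of $D$ serves for the whole range, and the sets shrink as $\rho'$ increases. Pick a point in the last nonempty set. If $\rho'$ is the largest grid point not exceeding $\rho$, Theorem \ref{th:upper} applies with $\rho'$, and both $\gamma$ and the chosen point lie in $\widehat S(\rho')$. It remains to note that $p^{\rho'}\le e\,p^\rho$ for $p\ge1/N$.

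The gain carries over to extrapolation. Let $\widehat y_q=Y_{(k)}(p/q)^{\widehat\gamma}$ be the estimator of Weissman (1978) for the $(1-q)$-quantile $y_q$, with $k\asymp r_n^{-2}$. By \eqref{eq:H}, uniformly in $q\le p$,
\[
\ln(\widehat y_q/y_q)=(\widehat\gamma-\gamma)\ln(p/q)+O_\Pb(r_n).
\]
With the Hill estimator, the error grows like $r_n\ln(p/q)$. If $\widehat\gamma-\gamma=O_\Pb(n^{-a}r_n)$ with $a>0$, it stays of order $r_n$ down to $q=\exp(-n^a)$.

\subsection{Arbitrary spectral measures}

Let $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Let $\omega_G(\delta)$ be the supremum over $|t|\le\delta$ of the distance $H$ between the laws of $W$ and $W+t$.

\begin{proposition}\label{prop:general}
For every $G$ and every $m$, if $\delta\le1$ and $n\delta^{1/\rho}(\delta^2+\omega_G(\delta)^2)\le1$, then $\risk(\cP(G))\ge c\delta$.
\end{proposition}

Since $\omega_G^2\le2$, no spectral measure allows a rate faster than $n^{-\rho}$. Also, the first rate in Corollary \ref{cor:exp} is a lower bound at every individual $G$ with $\omega_G(\delta)^2=O(\delta^\alpha)$.

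\begin{theorem}\label{th:fisher}
Let $G$ be any spectral measure.
\begin{enumerate}
\item If $I(G)<\infty$, then $\risk(\cP(G))\asymp r_n$, uniformly in $m$.
\item If $I(G)=\infty$, $\beta>\rho$ and $m/n\to\infty$, then $\risk(\cP(G))=o(r_n)$.
\end{enumerate}
\end{theorem}

Both results are proved in Appendix \ref{app:fisher}. Unlike the procedures of Section \ref{sec:method}, the estimator behind the second statement depends on $G$.

\section{Examples}\label{sec:ex}

In these examples, $A$ and $u_0$ are chosen suitably. The source may be observed through any unknown increasing transformation, since only its ranks are used.

\subsection{Multi-fidelity model with additive error}
Let $Y^S$ be standard Pareto and $Y^T=(Y^S)^\gamma+\zeta$, with $\zeta$ bounded and $F_T$ continuous. Both $U$ and $V$ equal $(Y^T)^{-1/\gamma}(1+O(1/Y^T))$ in the tail. Hence $G$ is the point mass at $0$, and the model holds with $\rho=\beta=\gamma$. Theorem \ref{th:atom} gives an error of order $n^{-\gamma}+N^{-\gamma/(1+2\gamma)}$.

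\subsection{Factor model with weak tail dependence}
Let $Z_0,Z_1,Z_2$ be independent unit Fr\'echet variables, and
\[
Y^T=\max\{\lambda Z_0,(1-\lambda)Z_1\}^\gamma,\qquad Y^S=\max\{\lambda Z_0,(1-\lambda)Z_2\}.
\]
Here $\rho=\beta=1$ and $R(x,y)=\lambda\min(x,y)$, so $G$ has an atom of mass $\lambda$ at $0$. For $\lambda=0.1$, the variance reduction $\lambda^2m/N$ is below one percent. Yet the error of $\widehat\gamma_C$ is of order $n^{-1}+N^{-1/3}$, against $n^{-1/3}$ for the Hill estimator.

\subsection{Gumbel dependence}
The Gumbel copula with parameter $\theta>1$ is the simulation model of Bocquet-Nouaille et al.\ (2025). Its spectral density is $f(w)=(\theta-1)e^{\theta w}(1+e^{\theta w})^{1/\theta-2}$, and $|f'/f|\le\theta$. The minimax rate over $\cP(G)$ is therefore $r_n$, however close $\lambda$ is to one. The table compares the cases for $\rho=1$ and $N=n^3$, omitting logarithmic factors.

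\begin{center}
\begin{tabular}{lcccc}
\hline
 & Finite information & Jump ($\alpha=1$) & Pole ($\alpha=1/2$) & Atom\\
\hline
$\beta=1$ & $n^{-1/3}$ & $n^{-1/3}$ & $n^{-1/2}$ & $n^{-1}$\\
$\beta\ge2$ & $n^{-1/3}$ & $n^{-1/2}$ & $n^{-2/3}$ & $n^{-1}$\\
\hline
\end{tabular}
\end{center}

\section{Conclusion}

Unpaired source data can improve the rate at which the target EVI is estimated. For a spectral measure with finite Fisher information, a constant factor is all that can be gained. For a rough one the gain can be polynomial, and one confidence set attains it without knowing the type of singularity.

The results have some limits. They concern $\gamma>0$ and $\beta\ge\rho$. If $\beta<\rho$, the upper bounds hold with $\rho$ replaced by $\beta$, but they are not claimed to be optimal. A logarithmic gap remains for $\alpha>0$, and the exact rate is not identified for every $G$ with infinite information. The constants $D$ and $k_0$ come from the proofs, and no finite-sample calibration has been attempted.

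\appendix

\section{Preliminary results}

\subsection{Averages under the copula}

\begin{lemma}\label{lem:bias}
Fix $M\ge2$. Let $p/M\le s<t\le Mp$ with $t-s\ge p/M$, and let $b\in[1/M,M]$. Let $\phi$ be Lipschitz and supported in $[-M,M]$, with $\phi'$ of total variation at most $M$. Under \eqref{eq:D}, for $p$ small enough and uniformly in these choices,
\[
\E\Big[\phi\Big(\ln\frac Vp-b\ln\frac Up\Big)\,\Big|\,s<U<t\Big]=\frac1{t-s}\int_s^t\E\,\phi\Big(W+(1-b)\ln\frac up\Big)du+O(p^\beta).
\]
\end{lemma}

\noindent\emph{Proof.} Put $x=\ln(u/p)$, $y=\ln(v/p)$ and $F(u,v)=\phi(y-bx)\1_{\{s<u\le t\}}$. This function is supported in $[0,Cp]^2$. Its mixed derivative $\partial_x\partial_yF$ is a signed measure of total variation at most $bM\ln(t/s)+2\int|\phi'|\le C$. Hence $F(u,v)=\nu([u,\infty)\times[v,\infty))$ for a signed measure $\nu$ on $[0,Cp]^2$ of total variation at most $C$. By Fubini's theorem and \eqref{eq:D},
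\[
\E F(U,V)-\int F\,dR=\int\{\Pb(U\le u,V\le v)-R(u,v)\}\,d\nu=O(p^{1+\beta}).
\]
Divide by $t-s$ and use \eqref{eq:R}. \hfill$\square$

\subsection{Ideal residuals}

Let $U_{(k)}=1-F_T(Y_{(k)})$. Given $U_{(k)},U_{(2k)},U_{(3k)}$, the pairs of $B_j$ form an i.i.d.\ sample from the law of $(U,V)$ given $U_{(jk)}<U<U_{((j+1)k)}$. Write $\Pb_j$ and $\E_j$ for this law. For $g\in\Gamma$, set
\[
h=1-\frac\gamma g,\qquad a_k=\ln\frac{U_{(k)}}p,\qquad \xi=\ln\frac U{U_{(k)}},\qquad e^\circ=\ln\frac Vp-\frac\gamma g\,\xi=\ln\frac VU+a_k+h\xi .
\]
Suppose that $p$ is small and that
\begin{align}
|U_{(jk)}-jp|\le p/10,\qquad j=1,2,3. \label{eq:reg}
\end{align}
Then $|a_k|\le1$. In each block, $\xi$ lies in $[0,2]$ and has density at most $4$. By concavity, $\E_2\xi-\E_1\xi\ge\frac12\ln(2.9/2.1)\ge1/7$. Condition \eqref{eq:H} and Lemma \ref{lem:bias} give, uniformly in $g\in\Gamma$, $|w|\le K+1$ and $\ell\le2$,
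\begin{align}
e_i(g)&=e_i^\circ+\ln(\widehat V_i/V_i)+O(p^\rho),\qquad i\in B_1\cup B_2, \label{eq:res}\\
\E_j\tau_{w,\ell}(e^\circ)&=\E_j\Psi_\ell(w-a_k-h\xi)+O(p^\beta). \label{eq:mean}
\end{align}
Call $i$ \emph{visible} if $e_i(g)$ or $e_i^\circ$ lies in $[-K-3,K+3]$. Only visible indices contribute to the counts and averages below. For such an index, $\widehat V_i$ or $V_i$ lies in $[cp,Cp]$. Finally, the sets $\{|e^\circ-w|\le r\}$ are strips in the $(\ln U,\ln V)$ plane, and strips form a Vapnik--Chervonenkis (VC) class.

\subsection{Two-point bound}

Let $P_0,P_1\in\cP$ have indices $\gamma_0,\gamma_1$ and source margins $P_0^S,P_1^S$. Total variation is at most $H$, and $H^2$ is subadditive over products. Le Cam's argument therefore gives
\begin{align}
nH^2(P_0,P_1)+mH^2(P_0^S,P_1^S)\le1/9\quad\Longrightarrow\quad\risk(\cP)\ge|\gamma_0-\gamma_1|/2. \label{eq:lecam}
\end{align}
When conditioning on one coordinate, the triangle inequality gives
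\begin{align}
H^2(P_0,P_1)\le2H^2(\text{margins})+2\,\E_{P_0}H^2(\text{conditional laws}). \label{eq:chain}
\end{align}

\section{Proof of Theorem \ref{th:atom}: the rate with an atom}\label{app:atom}

\subsection{Upper bound}

The choice of $k$ gives $p\to0$, $(Np)^{-1/2}\le p^\rho$ and $Np\ge k\ge k_0$. If $k_0$ is large, the following hold together with probability at least $3/4$, with constants independent of $k_0$ and $D$.
\begin{itemize}
\item Condition \eqref{eq:reg} holds, by Chebyshev's inequality.
\item The empirical distribution function of $V_1,\dots,V_N$ is within $C\sqrt{p/N}$ of the identity on $[0,C'p]$, for a large fixed $C'$, by Doob's inequality. By \eqref{eq:res}, $|e_i(g)-e_i^\circ|\le Cp^\rho$ for every visible $i$.
\item The proportion of $B_1$ in any strip is within $C/\sqrt{k}$ of its $\Pb_1$-probability, by the VC inequality.
\end{itemize}
Let $\varepsilon=Dp^\rho$, with $D$ so large that $|e_i(g)-e^\circ_i|\le\varepsilon/2$ for visible $i$. Let $\pi(g,w)$ be the proportion of $B_1$ with $|e_i(g)-w|\le\varepsilon$.

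Take first $g=\gamma$ and $w=w_0+a_k$, where $w_0$ is the atom. By \eqref{eq:mean} and $\beta\ge\rho$,
\[
\pi(\gamma,w)\ge\frac2\varepsilon\,\E_1\tau_{w,\varepsilon/2}(e^\circ)-\frac C{\sqrt k}\ge\frac1K-\frac CD-\frac C{\sqrt{k_0}} .
\]
Now take any $(g,w)$ with $h\neq0$. The density of $h\xi$ is at most $4/|h|$, and $\int\Psi_{3\varepsilon}(x)dx\le9\varepsilon^2$. Thus
\[
\pi(g,w)\le\frac1\varepsilon\,\E_1\tau_{w,3\varepsilon}(e^\circ)+\frac C{\sqrt k}\le\frac{36\varepsilon}{|h|}+\frac CD+\frac C{\sqrt{k_0}} .
\]
For $D$ and $k_0$ large, every maximizer therefore has $|h|\le72K\varepsilon$. Since $|g-\gamma|=g|h|$ and $p^\rho\le C(n^{-\rho}+r_N)$, the upper bound follows.

\subsection{Lower bound}

Let $G$ be the point mass at $0$. Proposition \ref{prop:general} gives the bound $cn^{-\rho}$. For the other term, take the two target margins constructed in its proof, with $\delta=r_N$, and set $Y^S=Y^T$. Both laws belong to $\cP(G)$. In the notation of that proof, $NH^2\le CNp\delta^2=C\kappa$, so \eqref{eq:lecam} gives the bound $cr_N$. \hfill$\square$

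\section{Proof of Theorem \ref{th:upper}: coverage and diameter}\label{app:upper}

\subsection{The deviation event}

We use the relative VC inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1) in the following form. For a fixed VC class and the empirical measure $P_r$ of $r\le N$ i.i.d.\ points with law $P$,
\[
\sup_S\big|\sqrt{P_r(S)}-\sqrt{P(S)}\big|\le C\sqrt{L/r}
\]
with probability at least $1-N^{-3}$. Apply this to half-lines for the $U_i$ and for the $V_i$, and conditionally to strips for each block and each $k$. All these bounds hold on an event $\Omega$ of probability at least $1-1/N$. The rest of the proof takes place on $\Omega$.

Let $k\in[DL,n/D]$. We have $|U_{(jk)}/(jp)-1|\le C\sqrt{L/k}$, so \eqref{eq:reg} holds for $D$ large. For visible $i$, $|\ln(\widehat V_i/V_i)|\le C\sqrt{L/(Np)}$, so $|e_i(g)-e_i^\circ|\le\varepsilon_k$. Let $M_j^\circ$ be defined as $M_j$, with $e_i^\circ$ in place of $e_i(g)$. For $|w|\le K+1$ and $0\le\ell\le2-\varepsilon_k$,
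\begin{align}
M_j(w,\ell)\le M_j^\circ(w,\ell+\varepsilon_k),\qquad M_j^\circ(w,\ell)\le M_j(w,\ell+\varepsilon_k). \label{eq:sand}
\end{align}
Since $\tau_{w,\ell}(x)=\int_0^\ell\1_{\{|x-w|\le r\}}dr$, the triangle inequality in $L^2(dr)$ gives
\begin{align}
\Big|\sqrt{M_j^\circ(w,\ell)}-\sqrt{\E_j\tau_{w,\ell}(e^\circ)}\Big|\le C\sqrt{L\ell/k}. \label{eq:dev}
\end{align}
So far, the constants do not depend on $D$.

\subsection{Proof of the first statement}

By \eqref{eq:H} and the bound on $U_{(jk)}$, the value $g=\gamma$ satisfies \eqref{eq:test0} for $D$ large. For this value $h=0$, so by \eqref{eq:mean} the two block expectations differ by $O(p^\beta)$. Then \eqref{eq:sand} and \eqref{eq:dev} give \eqref{eq:test} for $D$ large. Hence $\gamma\in\widehat S$. The diameter bound follows from \eqref{eq:test0} with $p\asymp(L/n)^{1/(1+2\rho)}$.

\subsection{Proof of the second statement}

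Fix $D$ and let $g\in\widehat S$. Let $k\in[DL,n/D]$ and
\begin{align}
\max(8K|h|,2\varepsilon_k)\le\ell\le1/K. \label{eq:range}
\end{align}
Take $J,s,t$ from Definition \ref{def:rough}, and put $q=G(J)$ and $m_j(x)=\E_j\Psi_\ell(x-h\xi)$. For $x$ between $s$ and $t$ and $y\in[0,2]$, the function $\tau_{x-hy,2\ell}$ is supported in $J$. On this range $\Psi_\ell$ is $q$-Lipschitz and at most $\ell q$, and changing $\ell$ by $2\varepsilon_k$ changes it by at most $2\varepsilon_kq$.

\emph{A wrong slope separates the blocks.} Let $\chi(y)=\Pb_1(\xi\le y)-\Pb_2(\xi\le y)$. This function is nonnegative and supported in $[0,2]$, and its integral is at least $1/7$. With $\overline\Psi(x)=\int\Psi_\ell(x-hy)\chi(y)dy$, integration by parts gives $m_1-m_2=h\overline\Psi'$. Moreover,
\[
\overline\Psi(s)-\overline\Psi(t)\ge\frac17\Big(\frac{\ell q}K-4|h|q\Big)\ge\frac{\ell q}{14K}.
\]
Since $|s-t|\le K\ell$, there are $x$ between $s$ and $t$ and $j\in\{1,2\}$ such that
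\begin{align}
m_j(x)-m_{3-j}(x)\ge\frac{|h|q}{14K^2}. \label{eq:signal}
\end{align}

\emph{Acceptance bounds the separation.} Apply \eqref{eq:test} at $w=x+a_k$. By \eqref{eq:sand}, \eqref{eq:dev} and \eqref{eq:mean},
\[
\sqrt{(m_j(x)-2\varepsilon_kq-Cp^\beta)_+}\le\sqrt{m_{3-j}(x)+2\varepsilon_kq+Cp^\beta}+C\sqrt{L\ell/k}.
\]
Squaring, and using $m_{3-j}(x)+2\varepsilon_kq\le2\ell q$, gives
\[
m_j(x)-m_{3-j}(x)\le C\big(\varepsilon_kq+p^\beta+\ell\sqrt{Lq/k}+L\ell/k\big).
\]
Compare with \eqref{eq:signal} and use $q\ge\ell^\alpha/K$. If $z=\sqrt{L/(k\ell^\alpha)}\le1$, then
\begin{align}
|h|\le C_1\big(\varepsilon_k+p^\beta\ell^{-\alpha}+\ell z\big). \label{eq:key}
\end{align}

\emph{Choice of $k$ and $\ell$.} Let $\delta=\Delta_\alpha(n/L,N/L)$, which tends to $0$. Let $(p_0,\ell_0)$ be an admissible pair for this infimum, with value at most $2\delta$. Then $z_0=\sqrt{L/(np_0\ell_0^\alpha)}\le1$ and $\ell_0z_0\le2\delta$. For a constant $\Lambda\ge\max(D,K^2)$, take
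\[
k=\lceil\Lambda np_0\rceil,\qquad\ell=\max(\ell_0/K,\,8K|h|,\,2\varepsilon_k).
\]
Since $np_0\ge L$ and $p_0\to0$, we have $k\in[DL,n/D]$. Both $\varepsilon_k$ and $p^\beta\ell^{-\alpha}$ are at most $C_\Lambda\delta$. By the first statement $h\to0$ uniformly, so \eqref{eq:range} holds. Finally $z\le K\Lambda^{-1/2}z_0\le1$, so
\[
\ell z\le2\delta+8K^2\Lambda^{-1/2}|h|+2\varepsilon_k .
\]
Choose $\Lambda$ with $8C_1K^2\Lambda^{-1/2}\le1/2$. Then \eqref{eq:key} gives $|h|\le C\delta$. \hfill$\square$

\section{Proof of Theorem \ref{th:lower}: hiding a change of index}\label{app:lower}

The alternative law changes the slope of the target tail. Far in the tail, the source margin is changed in the same way, so the singular line does not move. At intermediate levels, the line is held in place wherever \eqref{eq:D} permits it.

\subsection{Construction}

Let $X$ be standard exponential. Let $T$ be independent of $X$, with density $f(t)\propto t^{\alpha-1}(1-t)^4$ on $(0,1)$, and put $a=\E e^T$. Under $P_0$,
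\[
\ln Y^S=X,\qquad\ln Y^T=\gamma_+(X+T).
\]
For $z\ge1$, $\Pb(X+T>z)=ae^{-z}$. For $u\le a/e$, therefore,
\[
\Pb(U\le u,V\le v)=\E\min(ue^T/a,v)=:R(u,v).
\]
The corresponding $G$ is the law of $T-\ln a$ tilted by $e^T/a$. It belongs to $\cG(\alpha,K)$ for $K$ large, by the second case listed after Definition \ref{def:rough}. Clearly $P_0\in\cP(G)$.

Write $\Delta=\Delta_\alpha(n,N)$ and $\kappa=c_0L^{-1/\alpha}$, with $c_0$ a small constant. Set
\[
x_0=\frac1\rho\ln\frac8\Delta,\qquad x_1=\max\Big(x_0,\ln\frac{N\Delta^2}{16}\Big),\qquad\eta=\kappa\Delta,\qquad\delta=\frac\eta{x_1-x_0+2},
\]
\[
\Phi(x)=x-\delta(x-x_1)\min\{1,(x-x_0)_+\},\qquad\ell_x=(8e^{-\beta x}/\Delta)^{1/\alpha}.
\]
Then $x_1-x_0\le L$, $|\Phi'-1|\le\eta$, and $|\Phi(x)-x|\le\eta$ for $x\le x_1+2$. The map $\Phi$ fixes $x_1$ and every $x\le x_0$. Since $\beta\ge\rho$, we have $\ell_x\le1$ for $x\ge x_0$.

Under $P_1$, let $\ln Y^S=X$ if $X\le x_1$, and $\ln Y^S=\Phi(X)$ otherwise. Let $\ln Y^T=\gamma_+Z$, where
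\[
Z=\begin{cases}
X+T+\min(1,T/\ell_X)\{\Phi(X+T)-X-T\}&\text{if }x_0<X<x_1\text{ and }\ell_X\ge4\eta,\\
\Phi(X+T)&\text{otherwise.}
\end{cases}
\]
Given $X$, $Z$ is strictly increasing in $T$, so the target margin is continuous. Under both laws, $V=e^{-X}$.

\subsection{The alternative belongs to the model}

Let $\widetilde Z=\Phi^{-1}(Z)$. It equals $X+T$ unless $T<\ell_X$, and it is always within $2\eta$ of $X+T$. The events $\{\widetilde Z>z\}$ and $\{X+T>z\}$ thus differ only on $\{|X+T-z|\le2\eta,\ T<\ell_{z-2}\}$. Conditioning on $T$, this set has probability at most
\[
C\eta e^{-z}\ell_{z-2}^\alpha\le C\kappa e^{-(1+\beta)z}.
\]
Hence, uniformly in $z\ge1$ and $v\le1$,
\[
\Pb(\widetilde Z>z,V\le v)=R(ae^{-z},v)+O(\kappa e^{-(1+\beta)z}).
\]
The case $v=1$ shows that, on $\{U\le u_0\}$, $\widetilde Z>1$ and $\widetilde Z=\ln(a/U)+O(\kappa U^\beta)$. Since $R$ is Lipschitz, \eqref{eq:D} follows for $c_0$ small.

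Next, $\Phi(x)-(1-\delta)x-\delta x_1$ vanishes for $x\ge x_0+1$. For smaller $x$, its absolute value is at most $\eta(1+(x_0-x)_+)\le C\kappa e^{-\rho x}$. As $Z=\Phi(\widetilde Z)$ and $\beta\ge\rho$, condition \eqref{eq:H} holds with index $\gamma_+(1-\delta)\in\Gamma$.

\subsection{Hellinger distances}

Let $d$ be Lipschitz on $[0,\infty)$, with $d(0)=0$ and $|d'|\le1/2$. By a change of variable, the squared Hellinger distance between the laws of $T$ and $T+d(T)$ is
\begin{align}
\int_0^\infty\Big(\sqrt{f(t+d(t))(1+d'(t))}-\sqrt{f(t)}\Big)^2dt\le C\int_0^2\Big(d'(t)^2+\frac{d(t)^2}{t^2}\Big)t^{\alpha-1}dt. \label{eq:hell}
\end{align}
The inequality uses $|(\sqrt f)'(t)|\le Ct^{(\alpha-3)/2}$ and $t+d(t)\in[t/2,3t/2]$.

The source margins differ only above $x_1$. The left side of \eqref{eq:hell}, with the exponential density in place of $f$ and $|d'|\le\eta$, is at most $C\eta^2$. Hence
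\[
NH^2(P_0^S,P_1^S)\le CNe^{-x_1}\eta^2\le C\kappa^2 .
\]

Now condition on $\ln Y^S=y$. The variable $\gamma_+^{-1}\ln Y^T-y$ is $T$ under $P_0$ and has the form $T+d(T)$ under $P_1$. Let $H_y$ be the distance between the two conditional laws. It vanishes for $y\le x_0-1$.

If $x_0-1<y\le x_0$ or $y\ge x_1$, then $d(t)=\Phi(x+t)-\Phi(x)-t$ with $\Phi(x)=y$. So \eqref{eq:hell} gives $H_y^2\le C\eta^2$. These values of $y$ contribute at most $C\kappa^2n\Delta^{2+1/\rho}\le C\kappa^2$ to $n\int H_y^2e^{-y}dy$, because $\Delta\le4r_n$.

If $x_0<y<x_1$, let $\ell=\max(\ell_y,4\eta)$. On $[0,2]$, the function $d(t)=\min(1,t/\ell)\{\Phi(y+t)-y-t\}$ satisfies
\[
|d(t)|\le\eta\min(1,t/\ell),\qquad|d'(t)|\le\eta+(\eta/\ell)\1_{\{t<\ell\}}\le1/2 .
\]
Extend it as a constant beyond $2$. Since $\alpha<2$, the right side of \eqref{eq:hell} is at most $C\eta^2\ell^{\alpha-2}$. This $d$ is the actual perturbation if $\ell_y\ge4\eta$. Otherwise the two agree outside $\{T<4\eta\}$, an event of probability at most $C\eta^\alpha$. In both cases $H_y^2\le C\eta^2\ell^{\alpha-2}$.

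Put $p=e^{-y}$ and $\ell'=\max(\ell_y,\Delta)\le1$. At $(p,\ell')$, the first three terms in \eqref{eq:Delta} are at most $\Delta/8$, $\Delta/8$ and $\Delta/4$. By the definition of $\Delta$, either $np\ell'^\alpha<1$ or the fourth term is at least $\Delta/2$. In both cases $np\Delta^2\ell'^{\alpha-2}\le4$. Since $\ell\ge\kappa\ell'$, we get $ne^{-y}H_y^2\le C\kappa^\alpha$.

By \eqref{eq:chain}, the sum of distances in \eqref{eq:lecam} is at most $C(\kappa^2+L\kappa^\alpha)$, which is below $1/9$ for $c_0$ small. The two indices differ by $\gamma_+\delta\ge cL^{-1-1/\alpha}\Delta$. \hfill$\square$

\section{Proofs of Proposition \ref{prop:general} and Theorem \ref{th:fisher}: the role of the Fisher information}\label{app:fisher}

\subsection{Proof of Proposition \ref{prop:general}}

Let $U$ be uniform and let $W\sim G$ be independent of $U$. On $\{U\le1/4\}$, set $V=Ue^W$ if this is at most $1/2$, and draw $V$ uniformly on $(1/2,1)$ otherwise. Since $\E e^{-W}\le1$, the resulting sub-density of $V$ is at most $1$. On $\{U>1/4\}$, draw $V$ from the normalized complementary density. Then $V$ is uniform, and the copula equals $R$ on $[0,1/4]^2$.

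For small constants $\kappa$ and $c_1$, let $p=\kappa\delta^{1/\rho}$, $t=c_1p^\rho\le\delta$, $Z=-\ln U$ and $z_0=-\ln p$. Under both laws, $Y^S=1/V$. Set $\ln Y^T=\gamma_+Z$ under $P_0$, and $\ln Y^T=\gamma_+\{Z-t(Z-z_0)_+\}$ under $P_1$. The second expression differs from an affine function of $Z$ with slope $\gamma_+(1-t)$ by $\gamma_+t(z_0-Z)_+\le\gamma_+c_1U^\rho/\rho$. So both laws belong to $\cP(G)$ for $c_1$ small.

The two laws agree on $\{\ln Y^T\le\gamma_+z_0\}$, and the complement has probability $p$ under both. On the complement, $x=\gamma_+^{-1}\ln Y^T-z_0$ is exponential with mean $1$ or $1-t$, and these laws are at squared distance at most $Ct^2$. Given $x$, the variable $V$ is obtained from $W-Z$ by a fixed Markov kernel, and the two values of $Z$ differ by at most $2tx$. The conditional laws are thus at distance at most $\omega_G(2tx)\le(2x+1)\omega_G(\delta)$. By \eqref{eq:chain},
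\[
nH^2(P_0,P_1)\le Cnp(\delta^2+\omega_G(\delta)^2)\le C\kappa .
\]
The source margins are equal, so \eqref{eq:lecam} applies for $\kappa$ small. \hfill$\square$

\subsection{Proof of the first statement in Theorem \ref{th:fisher}}

If $I(G)<\infty$, then $\|(\sqrt f)'\|_2^2=I(G)/4$, so $\omega_G(\delta)^2\le\delta^2I(G)/4$. Proposition \ref{prop:general} gives the lower bound. The estimator $\ln(Y_{(k)}/Y_{(2k)})/\ln2$ with $k\asymp r_n^{-2}$ gives the upper bound. \hfill$\square$

\subsection{Proof of the second statement in Theorem \ref{th:fisher}}

By Huber (1981, Chapter 4, Theorem 4.2), $I(G)$ is the supremum of $(\int\phi'dG)^2/\int\phi^2dG$ over compactly supported $C^1$ functions with $\int\phi^2dG>0$. Fix $\eta>0$. By approximation, there is a compactly supported $C^\infty$ function $\phi$ with $\int\phi'dG=1$ and $\int\phi^2dG\le\eta^2$.

Take $k=\lceil\eta^{2/(1+2\rho)}r_n^{-2}\rceil$, and let $\widehat U_i$ be the target rank divided by $n$. Writing $\langle\cdot\rangle_j$ for the average over $B_j$, define
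\[
T_j=\big\langle\ln\widehat U+\phi\big(\ln(\widehat V/\widehat U)\big)\big\rangle_j,\qquad
\widehat\gamma=\frac{\langle\ln Y^T\rangle_1-\langle\ln Y^T\rangle_2}{T_2-T_1}.
\]
All stochastic orders below are uniform over $\cP(G)$, with $\eta$ and $\phi$ fixed.

Let $W_i=\ln(V_i/U_i)$ and $d_i=\ln(U_i/\widehat U_i)$. As a function of the rank divided by $k$, the process $\sqrt k\,d_i$ is distribution-free. By R\'enyi's representation and Donsker's theorem, it converges on $[1,3]$ to a continuous Gaussian process. The rank error $\ln(\widehat V_i/V_i)$ matters only when $\widehat V_i$ or $V_i$ is of order $p$. It is then uniformly $O_\Pb((Np)^{-1/2})=o_\Pb(k^{-1/2})$, because $m/n\to\infty$. A Taylor expansion gives
\[
T_j=\langle\ln U\rangle_j+\langle\phi(W)\rangle_j+\langle(\phi'(W)-1)d\rangle_j+o_\Pb(k^{-1/2}).
\]

To handle the third term, cut $B_j$ into $r$ consecutive sub-blocks of nearly equal size. For fixed $r$, the average of $\phi'(W_i)-1$ over each sub-block tends to $0$ in probability. This follows from Lemma \ref{lem:bias} with $b=1$ and Chebyshev's inequality, conditionally on the bounding order statistics. The largest oscillation of $\sqrt k\,d_i$ within a sub-block tends to $0$ in probability as $n\to\infty$ and then $r\to\infty$. Since $\phi'$ is bounded, the third term is $o_\Pb(k^{-1/2})$.

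By Lemma \ref{lem:bias}, on \eqref{eq:reg} the conditional mean of $\langle\phi(W)\rangle_j$ is $\int\phi\,dG+O(p^\beta)$, and its conditional variance is at most $(\eta^2+o(1))/(k-1)$. Here $p^\beta=o(k^{-1/2})$, because $\beta>\rho$. Therefore $T_2-T_1$ is within $C\eta/\sqrt k$ of $X_n=\langle\ln U\rangle_2-\langle\ln U\rangle_1$, with probability at least $7/8$ for $n$ large. Moreover $X_n\to\ln(27/16)$ in probability, and the numerator of $\widehat\gamma$ is $\gamma X_n+O(p^\rho)$ by \eqref{eq:H}. So, with probability at least $3/4$ for $n$ large,
\[
|\widehat\gamma-\gamma|\le C\big(p^\rho+\eta/\sqrt k\big)\le C\eta^{2\rho/(1+2\rho)}r_n ,
\]
where $C$ depends neither on $\eta$ nor on $\phi$. Since $\eta$ is arbitrary, $\risk(\cP(G))=o(r_n)$. \hfill$\square$

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Ahmed, H. and Einmahl, J.H.J. (2019). Improved estimation of the extreme value index using related variables. \emph{Extremes}, 22:553--569.
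\item Ahmed, H., Einmahl, J.H.J. and Zhou, C. (2025). Extreme value statistics in semi-supervised models. \emph{Journal of the American Statistical Association}, 120:291--304.
\item Bocquet-Nouaille, L., Morio, J. and Bobbia, B. (2025). Variance-reduced extreme value index estimators using control variates in a semi-supervised setting. arXiv:2511.15561.
\item Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. \emph{ESAIM: Probability and Statistics}, 9:323--375.
\item Chen, X., Fan, Y. and Tsyrennikov, V. (2006). Efficient estimation of semiparametric multivariate copula models. \emph{Journal of the American Statistical Association}, 101:1228--1240.
\item Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv preprint.
\item de Haan, L. and Ferreira, A. (2006). \emph{Extreme Value Theory: An Introduction}. Springer.
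\item Drees, H. (1998). Optimal rates of convergence for estimates of the extreme value index. \emph{The Annals of Statistics}, 26:434--448.
\item Drees, H. and Huang, X. (1998). Best attainable rates of convergence for estimators of the stable tail dependence function. \emph{Journal of Multivariate Analysis}, 64:25--47.
\item Duda, R.O. and Hart, P.E. (1972). Use of the Hough transformation to detect lines and curves in pictures. \emph{Communications of the ACM}, 15:11--15.
\item Einmahl, J.H.J., Krajina, A. and Segers, J. (2012). An M-estimator for tail dependence in arbitrary dimensions. \emph{The Annals of Statistics}, 40:1764--1793.
\item Hall, P. and Welsh, A.H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. \emph{The Annals of Statistics}, 12:1079--1084.
\item Hodges, J.L. and Lehmann, E.L. (1963). Estimates of location based on rank tests. \emph{The Annals of Mathematical Statistics}, 34:598--611.
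\item Huber, P.J. (1981). \emph{Robust Statistics}. Wiley.
\item Ibragimov, I.A. and Has'minskii, R.Z. (1981). \emph{Statistical Estimation: Asymptotic Theory}. Springer.
\item Jirak, M., Meister, A. and Rei{\ss}, M. (2014). Adaptive function estimation in nonparametric regression with one-sided errors. \emph{The Annals of Statistics}, 42:1970--2002.
\item Kao, Y.-C., Xu, M. and Zhang, C.-H. (2024). Choosing the $p$ in $L_p$ loss: adaptive rates for symmetric mean estimation. \emph{Conference on Learning Theory}.
\item Kim, M., Brown, B. and Pipiras, V. (2024). Parametric multi-fidelity Monte Carlo estimation with applications to extremes. arXiv:2410.08523.
\item Kim, M., O'Connor, K., Pipiras, V. and Sapsis, T. (2024). Sampling low-fidelity outputs for estimation of high-fidelity density and its tails. arXiv:2402.17984.
\item Weissman, I. (1978). Estimation of parameters and large quantiles based on the $k$ largest observations. \emph{Journal of the American Statistical Association}, 73:812--815.
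\end{list}

\end{document}
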